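# The price of the rank constraint in tensor support vector machines

Claude

*Autonomous unpublished manuscript*

Tensor classifiers usually restrict their coefficient to have small CP rank. We determine what this restriction costs, in the worst case, when the best coefficient has no low-rank structure. Fix the tensor order $M$, and suppose that the second-moment matrix of the predictor is known. We construct a random linear space of low-rank tensors without using the labels. Its best risk under the density-convoluted hinge loss is, in expectation, at most the optimal ridge-penalized risk over all coefficients. The rank is $O(1+\mathrm{df}^{1-1/M})$, where $\mathrm{df}$ denotes the ridge degrees of freedom. We also find an exact threshold. Suppose the second-moment eigenvalues are at most $j^{-\nu}$ and the smoothing kernel is Gaussian. Relative to all coefficients of norm at most one, the worst-case cost of rank $R$ has order $R^{-\nu M/(M-1)}$ when $\nu>1-1/M$. When $\nu\le 1-1/M$, every classifier of a given rank can be nearly as bad as a coin toss on nearly separable data. No constant depends on the mode sizes.

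AMS 2000 subject classifications: Primary 62H30; secondary 15A69.

Keywords and phrases: CP decomposition, Degrees of freedom, Schatten norms, Support vector machines, Tensor data classification.

## 1. INTRODUCTION

A linear classifier for an $M$-way predictor has one coefficient for every entry of the array. A standard way to reduce this number is to require a CANDECOMP/PARAFAC (CP) decomposition with few components [21]. Wang, Zhou, Yang and Mai [19] combine this restriction with a smoothed hinge loss in the density-convoluted tensor support vector machine (DCT-SVM). Their analysis assumes no parametric model and places no condition on the dimensions.

Two questions remain. The first concerns the restriction itself. The excess risk in [19] is measured against the best low-rank classifier, and other analyses assume that the truth has low rank [10]. Neither says how much is lost by imposing low rank. The Frobenius norm suggests that the loss may be severe, since a typical tensor is far from all low-rank tensors. The second question, raised in [19], is global optimality. The constraint is non-convex, and landscape guarantees such as [13] need restricted convexity conditions even for matrices.

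This work answers the first question and gives a convex route around the second. The needed rank is controlled by the eigenvalues of the predictor's second-moment matrix $\Sigma$, however its eigenvectors relate to the tensor modes. For fixed $M$ we prove three results.

1. Given $\Sigma$, one random linear map compresses every coefficient to low rank, without bias and with small prediction error. The rank is of the order of a Schatten norm of the truncated spectrum, with exponent $M/(M-1)$. The map takes values in a CP model with one free factor per component, over which DCT-SVM is convex.
2. This rank is optimal up to a constant in the worst case. Under the eigenvalue bound $j^{-\nu}$, the worst-case cost of the constraint tends to zero with the rank if and only if $\nu>1-1/M$.
3. Every tensor is the mean of a random rank-one tensor whose second moment has dimension-free Schatten-$M$ norm. A version for linear families of tensors drives the upper bounds.

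We now describe the closest earlier work. Maurey's sampling argument [17], applied to entries, gives squared prediction error $\tau\|\mathcal B\|^2$ with rank about $\operatorname{tr}\Sigma/\tau$. Dimension-free rank bounds of order $\varepsilon^{-2}$ in other norms appear in [9, 8], and [6] treats entrywise error for tensor trains. Column sampling [3, 1] needs about $\mathrm{df}$ coordinates, up to logarithms, and hence gives that rank. Our bound is at most of order $1+\mathrm{df}^{1-1/M}$, and it can stay bounded while both $\mathrm{df}$ and $\operatorname{tr}\Sigma$ diverge. For matrices and exact interpolation, the square root is the Barvinok–Pataki phenomenon [4, 16]. For diagonal $\Sigma$, the exponent is related to Blei's mixed-norm inequality [5].

The proof borrows three devices: deflation followed by sampling, as in Hutch++ [14]; adaptive pivoting [7]; and the merging of rank-one terms by random signs [15]. Its main new step is a multiscale decomposition that controls all unfoldings of a tensor at once.

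### 1.1 Notations and structure

Let $M\ge2$, $M'=M/(M-1)$, $\mathbb H=\mathbb R^{p_1\times\cdots\times p_M}$ and $P=\prod_m p_m$. Tensors are identified with their vectorizations, $\circ$ is the outer product, and the rank of a tensor is its CP rank. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_s$ for the Schatten norm and $\|\cdot\|_\infty$ for the operator norm. For positive semidefinite (PSD) $\Sigma$, put $\|\mathcal B\|_\Sigma^2=\langle\mathcal B,\Sigma\mathcal B\rangle$, and let $\lambda_1(\Sigma)\ge\lambda_2(\Sigma)\ge\cdots$ be its eigenvalues. Unless stated otherwise, constants $C$ and those hidden in $\lesssim$ depend only on $M$ and the exponents involved.

Section 2 introduces the convex model. Section 3 states the theorems, and Section 4 gives an algorithm. Section 5 discusses limitations. The proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 Review of DCT-SVM

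Let $y\in\{\pm1\}$ be a label, $\mathbf z$ a vector predictor and $\mathcal X\in\mathbb H$ a tensor predictor. For a kernel $K$ and bandwidth $\delta>0$, the loss of [19] is
$$\phi(t)=\int(1-t-\delta u)_+K(u)\,\mathrm du .$$
We profile out the intercept and the vector coefficient:
$$\mathcal L(\mathcal B)=\inf_{\alpha_0,\boldsymbol\alpha}\mathbb E\,\phi\{y(\alpha_0+\mathbf z^\top\boldsymbol\alpha+\langle\mathcal B,\mathcal X\rangle)\}.$$
The expectation may refer to a population or to the empirical distribution of a sample. Let $\Sigma=\mathbb E\,\mathcal X\mathcal X^\top$ under the same distribution. We omit the identifiability normalization of [19], which does not change the infimum of $\mathcal L$ over a given rank.

### 2.2 Freezing all factors but one

For fixed vectors $u_1,\dots,u_M$ and a mode $m$, call
$$\{u_1\circ\cdots\circ u_{m-1}\circ v\circ u_{m+1}\circ\cdots\circ u_M:\ v\in\mathbb R^{p_m}\}$$
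a *fiber space*. A sum of $R$ fiber spaces is a linear space whose members have rank at most $R$. Minimizing $\mathcal L$ over it is a convex problem. The *tangent space* $\mathbb T(u)$ is the sum of the $M$ fiber spaces defined by $u=(u_1,\dots,u_M)$.

### 2.3 A spectral measure of rank

For a tolerance $\tau>0$, define
$$d_\tau=\Big\{\sum_j\min\big(1,\lambda_j(\Sigma)/\tau\big)^{M'}\Big\}^{1/M'}.$$
The ridge degrees of freedom are $\mathrm{df}_\tau=\operatorname{tr}\Sigma(\Sigma+\tau I)^{-1}$. Since $\min(1,x)^{M'}\le 2x/(1+x)$,
$$d_\tau\le(2\,\mathrm{df}_\tau)^{1-1/M}.$$

## 3. LEARNING THEORY

The main theorem holds for every spectrum.

**Theorem 1.** *Let $\Sigma$ be PSD on $\mathbb H$ and let $\tau>0$. There are a random sum $\Lambda$ of at most $C_M(1+d_\tau)$ fiber spaces and a random linear map $G:\mathbb H\to\Lambda$, with a law depending only on $(\Sigma,\tau)$, such that*
$$\mathbb E\,G\mathcal B=\mathcal B,\qquad \mathbb E\|G\mathcal B-\mathcal B\|_\Sigma^2\le\tau\|\mathcal B\|^2\qquad\text{for all }\mathcal B\in\mathbb H.$$

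To pass to risks we use the following condition.

**Assumption 1.** *The predictors have finite second moments. The kernel is a symmetric density with a finite first moment and $\kappa=\sup K<\infty$.*

The loss is then nonnegative, convex and 1-Lipschitz, and $\phi'$ is $(\kappa/\delta)$-Lipschitz.

**Corollary 1.** *Under Assumption 1, let $\lambda>0$ and $\tau=2\lambda\delta/\kappa$. The space in Theorem 1 satisfies*
$$\mathbb E\inf_{\mathcal A\in\Lambda}\mathcal L(\mathcal A)\le\inf_{\mathcal B\in\mathbb H}\big\{\mathcal L(\mathcal B)+\lambda\|\mathcal B\|^2\big\}.$$

Thus an unpenalized convex fit at rank $O(1+d_\tau)$ matches the optimal penalized value of the vectorized classifier. In particular, its expected risk exceeds the global minimum over $\|\mathcal B\|\le b$ by at most $\lambda b^2$, whatever rank constraint is placed on $\mathcal B$.

Theorem 1 also gives exact interpolation. For the empirical distribution of $n$ predictors, $d_\tau\le n^{1-1/M}$ for every $\tau$. Sum the error bound over an orthonormal basis of their span $V$. Some realization then satisfies $\|G\mathcal B-\mathcal B\|_\Sigma^2\le n\tau\|\mathcal B\|^2$ throughout $V$. For small $\tau$, this makes $G$ followed by projection onto $V$ a bijection of $V$. Hence one linear space of tensors of rank $O(n^{1-1/M})$ reproduces the training scores of every linear classifier.

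To show that these bounds are sharp, define the *price of rank $R$* by
$$\Delta_\nu(R)=\sup\Big\{\inf_{\operatorname{rank}\mathcal A\le R}\mathcal L(\mathcal A)-\inf_{\|\mathcal B\|\le1}\mathcal L(\mathcal B)\Big\}.$$
The supremum is over all mode sizes and all distributions satisfying Assumption 1 with $\lambda_j(\Sigma)\le j^{-\nu}$ for every $j$.

**Theorem 2.** *Fix $M$, $\nu>0$ and $\delta>0$, and use the Gaussian kernel.*

*(a) If $\nu>1-1/M$, then $\Delta_\nu(R)\asymp R^{-\nu M/(M-1)}$, with constants depending only on $(M,\nu,\delta)$.*

*(b) If $\nu\le1-1/M$, then $\Delta_\nu(R)\ge\phi(0)-\phi(1/2)>0$ for every $R$. Moreover, for every $R$ and $\varepsilon>0$, some admissible distribution with Gaussian classes has a linear classifier with error at most $\varepsilon$, while every classifier of rank at most $R$ has error at least $1/2-\varepsilon$.*

*(c) For every $R$ there are $\Sigma$ and $\tau$ with $d_\tau\le CR$, and a unit tensor $\mathcal B$, such that $\|\mathcal A-\mathcal B\|_\Sigma^2>\tau$ whenever $\operatorname{rank}\mathcal A\le R$.*

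The threshold is $1/2$ for matrices and $2/3$ for three-way arrays. The bounded predictors of [19] satisfy the eigenvalue condition with $\nu=1$ after scaling. Low rank remains adequate for $1-1/M<\nu<1$, where $\mathbb E\|\mathcal X\|^2$ can grow polynomially with the dimension.

The upper bounds rest on the following representation.

**Theorem 3.** *There is a constant $C_*$, depending only on $M$, with the following property. For every linear map $F$ from a finite-dimensional Euclidean space to $\mathbb H$, there are a random $u$ and a random linear map $\Gamma$ with range in $\mathbb T(u)$ such that*
$$\mathbb E\,\Gamma=F,\qquad\|\mathbb E\,\Gamma\Gamma^\top\|_M\le C_*\|F\|^2.$$
*If $F$ is a single tensor, $\Gamma$ can be taken to be a tensor of rank at most one.*

The last assertion can be used without knowing $\Sigma$. By Hölder's inequality, the average of $R$ independent representations of $\mathcal B$ has expected squared prediction error at most $C_*\|\Sigma\|_{M'}\|\mathcal B\|^2/R$, for every $\Sigma$.

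## 4. COMPUTATION

The label-free law in Theorem 1 comes from a minimax argument, and we make no claim about its running time. For a given coefficient, such as the vectorized DCT-SVM solution, the compression is efficient.

For a subspace $\Lambda$, define the shorted operator $\Sigma_\Lambda$ [2] by
$$\langle\mathcal B,\Sigma_\Lambda\mathcal B\rangle=\min_{\mathcal A\in\Lambda}\|\mathcal B-\mathcal A\|_\Sigma^2.$$
Put $h_t(x)=x/(x+t)$ and $f(x)=(x-1/2)_+$.

**Algorithm 1.** The input is $(\Sigma,\tau,\mathcal B)$. Start with $\Lambda_0=\{0\}$.

1. For $l=0,1,\dots$, go to step 2 if $\Sigma_{\Lambda_0}$ has no eigenvalue above $2^l\tau$. Otherwise, repeat the following until $\operatorname{tr}f(H)$ has fallen by a factor of 24. Here $H=h_{2^l\tau}(\Sigma_{\Lambda_0})$ always refers to the current $\Lambda_0$.
   - Draw $u$ from Theorem 3 with $F=\{Hf(H)\}^{1/2}$.
   - Add $\mathbb T(u)$ to $\Lambda_0$ if this reduces $\operatorname{tr}f(H)$ by at least the fraction $1/(4C_*\|H\|_{M'})$.
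2. Let $\bar{\mathcal A}$ be the average of $1+\lceil9C_*d_\tau\rceil$ independent rank-one representations of $\mathcal B$.
3. Return $\bar{\mathcal A}+\Pi_0(\mathcal B-\bar{\mathcal A})$, where $\Pi_0$ is a linear map sending each tensor to a $\|\cdot\|_\Sigma$-nearest point of $\Lambda_0$.

**Proposition 1.** *The output $\mathcal A$ has rank at most $C_M(1+d_\tau)$ and satisfies $\mathbb E\mathcal A=\mathcal B$ and $\mathbb E\|\mathcal A-\mathcal B\|_\Sigma^2\le\tau\|\mathcal B\|^2$. For fixed $M$, the expected number of real operations and singular value decompositions is polynomial in $P$.*

## 5. DISCUSSION

A low-rank tensor classifier can predict well although the underlying coefficient is far from low rank. Decay of the predictor spectrum is enough, and $1-1/M$ is the exact decay threshold in the worst case. Good prediction by a low-rank fit is therefore not, by itself, evidence that the underlying coefficient has low rank.

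These results concern approximation and optimization. Theorem 1 needs $\Sigma$, or a PSD upper bound for it. With the sample second-moment matrix it controls training risk only. The compressed coefficient may have a large Frobenius norm, and we do not control the factor penalty of [19] or the local minima of their algorithm. The constants from our proof grow quickly with $M$, and we have not tested the method numerically.

## A. APPENDIX: TECHNICAL PROOFS

We begin with three matrix inequalities.

**Lemma 1** (noncommutative Khintchine inequality [12], with Kahane's inequality [11]). *For fixed matrices $X_i$, independent uniform signs $\epsilon_i$, and $q,r\ge1$,*
$$\Big(\mathbb E\Big\|\sum_i\epsilon_iX_i\Big\|_{2q}^r\Big)^{1/r}\lesssim\max\Big\{\Big\|\sum_iX_iX_i^\top\Big\|_q,\Big\|\sum_iX_i^\top X_i\Big\|_q\Big\}^{1/2}.$$

**Lemma 2.** *Let $S,N$ be possibly dependent random PSD matrices with finitely many values and $\mathbb ES\preceq cI$. For $s\ge1$,*
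$$\operatorname{tr}\{\mathbb E(S\otimes N)\}^s\le c^{s-1}\,\mathbb E(\operatorname{tr}S\,\operatorname{tr}N^s).$$

*Proof.* Diagonalize each value of $N$. This writes $\mathbb E(S\otimes N)=\sum_i\mu_iW_i$, where each $\mu_i$ is an eigenvalue of a value of $N$, $W_i\succeq0$, and $\sum_iW_i=\mathbb ES\otimes I\preceq cI$. For a unit vector $v$, Hölder's inequality gives
$$\Big(\sum_i\mu_i\,v^\top W_iv\Big)^s\le c^{s-1}\sum_i\mu_i^s\,v^\top W_iv.$$
Sum over an orthonormal eigenbasis of $\mathbb E(S\otimes N)$. □

**Lemma 3.** *Let $s\ge2$ be an integer. Let the positive numbers $t_j$ belong to a geometric sequence with fixed ratio less than one, each value occurring a bounded number of times. If PSD matrices $N_j$ satisfy $\operatorname{tr}N_j^r\lesssim n_jt_j^r$ for $r=s-1$ and $r=s+2$, then*
$$\operatorname{tr}\Big(\sum_jN_j\Big)^s\lesssim\sum_jn_jt_j^s.$$
*The constant also depends on the ratio and the multiplicity bound.*

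*Proof.* By interpolation, the hypothesis holds for all $r\in[s-1,s+2]$. With $x_j=t_jn_j^{1/s}$, it reads $\|N_j\|_r\lesssim t_j^{1-s/r}x_j^{s/r}$.

Apply Hölder's inequality to $\operatorname{tr}(N_{j_1}\cdots N_{j_s})$. Use exponent $s^2/(s+1)$ at a factor with the largest $t_j$, exponent $s^2/(s-1)$ at another factor with the smallest, and exponent $s$ elsewhere. The result is at most a constant times
$$(t_{\min}/t_{\max})^{1/s}\sum_{i=1}^sx_{j_i}^s.$$
With one index fixed, the sum of $(t_{\min}/t_{\max})^{1/s}$ over the other indices is bounded. □

### A.1 A multiscale decomposition

To handle tensors and linear families together, we let entries be dual numbers. For a finite-dimensional Euclidean space $E$, give $\mathbb D=\mathbb R\oplus E$ the commutative product
$$(s,e)(s',e')=(ss',\,se'+s'e).$$
For $V\subseteq[M]=\{1,\dots,M\}$, let $\mathbb H_V=\bigotimes_{m\in V}\mathbb R^{p_m}$. View $x\in\mathbb H_V\otimes\mathbb D$ as a matrix with columns indexed by an orthonormal basis of $\mathbb D$, so that $xx^\top$ acts on $\mathbb H_V$. Outer products use the multiplication of $\mathbb D$. This multiplication has operator norm at most $\sqrt2$ on $\mathbb D\otimes\mathbb D$, so
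$$(x\circ x')(x\circ x')^\top\preceq2\,xx^\top\otimes x'x'^\top.\tag{A.1}$$

A *cut* is a nonempty proper subset $T\subset[M]$. For $B\in\mathbb H\otimes\mathbb D$, let $B_T$ be the unfolding with row space $\mathbb H_T$ and column space $\mathbb H_{T^c}\otimes\mathbb D$. Put
$$\rho_T(B)=B_TB_T^\top,\qquad w_q(B)=\sum_{\text{cuts }T}\operatorname{tr}\rho_T(B)^q.$$
Call $Z$ an *atom of level $t$ and size $k$* if two conditions hold:

- for some cut $T$, the matrix $Z_T$ has rank $k$ and its nonzero singular values are at least $t$;
- for every cut $U$, $\|Z_U\|_\infty\le Ct$.

**Lemma 4.** *Every nonzero $B$ is a sum of $O(\log 2P)$ atoms and a remainder of norm at most $P^{-M}\|B\|$. The levels $t_j$ lie in a geometric sequence whose ratio depends only on $M$, with at most $2^M$ atoms per level. For $q=1$ and for $q\ge1+1/M$, the sizes $k_j$ satisfy*
$$\sum_jk_jt_j^{2q}\lesssim w_q(B).\tag{A.2}$$

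*Proof.* A *sweep at level $t$* visits all cuts in order of nondecreasing cardinality. Let $Y$ be the current tensor when $T$ is visited. Let $Z=\sum_i\sigma_iA_i\otimes D_i$ be the part of the singular value decomposition of $Y_T$ with $\sigma_i>t$. We record $Z$ if it is nonzero and replace $Y$ by $Y-Z$.

*Effect on another cut $U$.* Each of $Z$ and $Y-Z$ is obtained from $Y$ by an orthogonal projection on $\mathbb H_T$, and also by one on $\mathbb H_{T^c}\otimes\mathbb D$. If $U$ and $T$ are nested or disjoint, their $U$-unfoldings therefore have operator norm at most $\|Y_U\|_\infty$.

Otherwise, view $A_i$ as a matrix with row modes $T\cap U$ and $D_i$ as a matrix with row modes $U\setminus T$. Then $Z_U=\sum_i(I\otimes D_i)(\sigma_iA_i\otimes I)$ is a block row times a block column, so
$$\|Z_U\|_\infty\le\Big\|\sum_iD_iD_i^\top\Big\|_\infty^{1/2}\Big\|\sum_i\sigma_i^2A_i^\top A_i\Big\|_\infty^{1/2}.$$
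By orthonormality of the singular vectors, the first sum is at most $t^{-2}\rho_{U\setminus T}(Z)$ and the second equals $\rho_{T\setminus U}(Z)$. The nested and disjoint cases now give
$$\|Z_U\|_\infty\le t^{-1}\|Y_{U\setminus T}\|_\infty\|Y_{T\setminus U}\|_\infty.\tag{A.3}$$

Suppose all previously visited cuts have operator norm at most $ct$, with $c\ge1$. If $U$ is one of them, both cuts on the right of (A.3) have smaller cardinality than $T$, so they have been visited too. Hence the step replaces $c$ by at most $c+c^2$. After the sweep, every cut has operator norm at most $C_0t$, where $C_0$ depends only on $M$ and not on the input.

The same recursion gives a second fact. If all cuts start below $ct$, then all unfoldings of every $Y$ and $Z$ in the sweep stay below $C(c,M)t$.

*The decomposition.* Let $C_1=3^{2^M}$ and $b=(2C_1)^M$. Starting from $B$, sweep at the levels $\theta_l=b^{-l}\|B\|$, $l=1,2,\dots$. Sweep $l$ starts with all cuts below $C_0b\theta_l$, so every recorded tensor is an atom. The remainder after it has norm at most $\sqrt{p_1}\,C_0\theta_l$. Thus $O(\log2P)$ sweeps suffice.

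*The sizes.* Each removal is orthogonal, so $\sum_jk_jt_j^2\le\sum_j\|Z_j\|^2\le\|B\|^2$. This proves (A.2) for $q=1$.

For larger $q$, let $g_l^2$ be the sum of $\sigma^2$ over all singular values $\sigma>\theta_l/2$ of all the $B_T$. In sweep $l$, the Frobenius distance from $Y_T$ to the operator-norm ball of radius $\theta_l/2$ is at least $\|Z\|/2$. It is also at most $\|Y-B\|+g_l$. Hence $\|Z\|\le2(\|Y-B\|+g_l)$.

Let $e_l$ be the sum of the norms of all atoms from the first $l$ sweeps. Applying the last inequality at most $2^M$ times gives $e_l\le C_1(e_{l-1}+g_l)$. For $q\ge1+1/M$, the numbers $x_l=\theta_l^{q-1}e_l$ therefore satisfy
$$x_0=0,\qquad x_l\le x_{l-1}/2+C_1\theta_l^{q-1}g_l.$$
Consequently,
$$\sum_jk_jt_j^{2q}\le\sum_lx_l^2\lesssim\sum_l\theta_l^{2q-2}g_l^2\lesssim w_q(B).$$
The last step sums a geometric series for each singular value. □

### A.2 The representation

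For random $a_m\in\mathbb R^{p_m}\otimes\mathbb D$, let $a_V$ be the outer product over $m\in V$, with $a_\emptyset=1$. Put
$$N_V=\mathbb E(a_V-\mathbb Ea_V)(a_V-\mathbb Ea_V)^\top.$$

**Lemma 5.** *For every $M\ge1$ and $B\in\mathbb H\otimes\mathbb D$, there are random $a_1,\dots,a_M$ with finitely many values such that $\mathbb Ea_{[M]}=B$ and $\mathbb Ea_V=0$ for every cut $V$. For all nonempty $V\subseteq[M]$ and all integers $s\ge M$, they satisfy*
$$\operatorname{tr}N_V^s\lesssim w_{s/M}(B)^{|V|}.$$

*Proof.* For $M=1$ take $a_1=B$. The case $B=0$ is trivial. Otherwise we use induction on $M$.

*Step 1: one atom.* Let $Z=\sum_{i\le k}\sigma_iA_i\otimes D_i$ be an atom of level one, decomposed across its cut $T$. The $A_i$ are real and $1\le\sigma_i\le C$. Every $\rho_U(Z)$ has operator norm at most $C$ and trace at most $Ck$.

With independent uniform signs $\epsilon_i$, put
$$A=\sum_i\epsilon_i\sigma_iA_i,\qquad D=\sum_i\epsilon_iD_i.$$
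Given the signs, apply the induction hypothesis independently to $A$ and $D$. The resulting $M$ factors satisfy $\mathbb Ea_{[M]}=\mathbb E(A\circ D)=Z$. We claim that
$$\operatorname{tr}N_V^s\lesssim k^{|V|}\qquad\text{for all integers }s\ge M-1.\tag{A.4}$$

For an unfolding $A_U$, the two sums in Lemma 1 are $\rho_U(Z)$ and $\rho_{T\setminus U}(Z)$. For an unfolding $D_U$, they are bounded above by $\rho_U(Z)$ and $Z_{T\cup U}^\top Z_{T\cup U}$. All these sets are cuts. Lemma 1 therefore gives
$$\mathbb E\,w_q(A)^r+\mathbb E\,w_q(D)^r\lesssim k^r\qquad(q,r\ge1).\tag{A.5}$$

Write $V_1=V\cap T$ and $V_2=V\setminus T$. Split $a_{V_1}=x+x'$ and $a_{V_2}=v+v'$, where $x$ and $v$ are the conditional means given the signs. Thus $x\in\{1,0,A\}$ and $v\in\{1,0,D\}$, which also shows that $\mathbb Ea_V=0$ for every cut $V$. Let $N'$ and $N''$ be the conditional second moments of $x'$ and $v'$. We have
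$$a_V-\mathbb Ea_V=x'\circ v'+x\circ v'+x'\circ v+\{x\circ v-\mathbb E(x\circ v)\}.$$
It suffices to bound the second moment of each of the four terms.

- For $x'\circ v'$, use conditional independence, (A.1) and convexity. The trace of the $s$-th power is at most a constant times $\mathbb E(\operatorname{tr}N'^s\operatorname{tr}N''^s)$. The induction hypothesis, Cauchy–Schwarz and (A.5) bound this by $Ck^{|V|}$.
- For $x\circ v'$, the case $x=1$ follows in the same way. If $x=A$, apply Lemma 2 with $S=AA^\top$, for which $\mathbb ES\preceq CI$ and $\operatorname{tr}S\le Ck$. The resulting bound is $Ck^{1+|V_2|}\le Ck^{|V|}$.
- The term $x'\circ v$ is treated likewise, using $\mathbb EDD^\top\preceq\rho_{T^c}(Z)$ and $\operatorname{tr}DD^\top=k$.
- The last term vanishes unless $V$ is $T$, $T^c$ or $[M]$. In the first two cases its second moment is at most $\rho_V(Z)$, giving $Ck$. In the third it equals $\sum_{i\ne j}\epsilon_i\epsilon_j\sigma_iA_i\circ D_j$. Its second moment is then at most $2\rho_T(Z)\otimes\rho_{T^c}(Z)$, giving $Ck^2\le Ck^M$.

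This proves (A.4). For an atom of level $t$, apply the construction to $Z/t$ and multiply each factor by $t^{1/M}$. The bound becomes $Ck^{|V|}t^{2s|V|/M}$.

*Step 2: all pieces.* Decompose $B$ by Lemma 4 and represent each atom as in Step 1. Represent each nonzero entry of the remainder as a deterministic outer product of $M$ factors with equal norms. Index all these pieces by $j$, and take their representations $a^{(j)}$ independent.

Multiply the factors of each piece by signs $\xi^{(j)}_1,\dots,\xi^{(j)}_M$, chosen uniformly subject to having product one and independently of everything else. This preserves the full product. It makes every product over a cut centered, without changing its second moment.

Let $\bar N_U=\sum_jN_U^{(j)}$. For integers $s\ge M$ we claim
$$\|\bar N_U\|_s\lesssim w_{s/M}(B)^{|U|/s}.\tag{A.6}$$
For the atoms, Lemma 3 and (A.2) bound the $s$-th power of the norm by a constant times
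$$\sum_j\big(k_jt_j^{2s/M}\big)^{|U|}\lesssim w_{s/M}(B)^{|U|}.$$
The remainder entries contribute total trace at most $P^{1-2|U|}\|B\|^{2|U|/M}$. This is at most the right side of (A.6), because $w_{s/M}(B)\ge(\|B\|^2/P)^{s/M}$.

*Step 3: merging.* Set $a_m=\sum_ja_m^{(j)}$. Expanding $a_V$ gives one term for each assignment $\gamma$ of pieces to the modes in $V$. The random signs center every term except those with $V=[M]$ and $\gamma$ constant. Hence the means are as required.

Two terms $\gamma$ and $\gamma'$ have zero cross moment unless, for every $j$, the sets $\gamma^{-1}(j)$ and $\gamma'^{-1}(j)$ are equal or complementary in $[M]$. For distinct assignments this leaves two cases. Either both are constant, in which case the terms are independent, or $\gamma$ takes exactly two values and $\gamma'$ swaps them. So each centered term is correlated with at most one other.

Group the assignments by the partition $\pi$ of $V$ that they induce. Independence of the pieces and (A.1) give
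$$N_V\preceq2^M\sum_\pi\bigotimes_{U\in\pi}\bar N_U.$$
Schatten norms multiply under tensor products, so (A.6) finishes the induction. □

*Proof of Theorem 3.* Let $E$ be the domain of $F$, and regard $F$ as a tensor with entries in $E\subset\mathbb D$. In Lemma 5, write $a_m=(u_m,F_m)$ with $u_m\in\mathbb R^{p_m}$ and $F_m:E\to\mathbb R^{p_m}$. The $E$-component of $a_{[M]}$ is the linear map
$$\Gamma e=\sum_mu_1\circ\cdots\circ F_me\circ\cdots\circ u_M\in\mathbb T(u).$$
It has mean $F$, and $\mathbb E\Gamma\Gamma^\top\preceq FF^\top+N_{[M]}$. Take $s=M$ and use $w_1(F)\le2^M\|F\|^2$. For a single real tensor, take $E=\{0\}$ and $\Gamma=a_{[M]}$ instead. □

### A.3 Compression

**Lemma 6.** *Let $H\ne0$ be PSD, and let $\Pi_u$ be the orthogonal projection onto $H^{1/2}\mathbb T(u)$. For any matrix $W$, the random $u$ given by Theorem 3 for $F=H^{1/2}W$ satisfies*
$$\mathbb E\|\Pi_uW\|^2\ge\frac{\|H^{1/2}W\|^2}{C_*\|H\|_{M'}}.$$

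*Proof.* We have $\|F\|^2=\mathbb E\langle\Gamma,F\rangle=\mathbb E\langle H^{1/2}\Gamma,\Pi_uW\rangle$. By Hölder's inequality, $\mathbb E\|H^{1/2}\Gamma\|^2\le C_*\|H\|_{M'}\|F\|^2$. Now apply Cauchy–Schwarz. □

**Lemma 7.** *For every PSD $H$ there is a random linear map $G_0$, with range in a random tangent space, such that $\mathbb EG_0=I$ and $\mathbb EG_0^\top HG_0\preceq4C_*\|H\|_{M'}I$.*

*Proof.* First let $H$ be invertible, and put $S_u=H^{-1/2}\Pi_uH^{-1/2}$. For any PSD $Q$ with trace one, Lemma 6 with $W=H^{-1/2}Q^{1/2}$ gives
$$\sup_u\operatorname{tr}(QS_u)\ge(C_*\|H\|_{M'})^{-1}.$$
Apply the minimax theorem to the closed convex hull of the $S_u$. Some finite mixture then has $\bar S=\mathbb ES_u\succeq(2C_*\|H\|_{M'})^{-1}I$.

Set $G_0=S_u\bar S^{-1}$. Its range lies in $\mathbb T(u)$ and its mean is $I$. Since $S_uHS_u=S_u$, we get $\mathbb EG_0^\top HG_0=\bar S^{-1}$.

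For singular $H\ne0$, first add a multiple of $I$ that at most doubles the norm. For $H=0$, use the map constructed for $I$. □

*Proof of Theorem 1.* We use three facts about shorting.

- We have $\Sigma_\Lambda=\Sigma^{1/2}(I-\Pi)\Sigma^{1/2}\preceq\Sigma$, where $\Pi$ projects onto $\Sigma^{1/2}\Lambda$.
- Shorting by $\Lambda$ and then by $\Lambda'$ is the same as shorting by $\Lambda+\Lambda'$.
- We have $h_t(\Sigma_\Lambda)=h_t(\Sigma)_\Lambda$. Indeed, both sides have the quadratic form
$$\mathcal B\mapsto\min_{\mathcal A\in\Lambda,\ \mathcal E\in\mathbb H}\big\{t^{-1}\|\mathcal B-\mathcal A-\mathcal E\|_\Sigma^2+\|\mathcal E\|^2\big\}.$$

*Step 1: removing large eigenvalues.* We analyze step 1 of Algorithm 1, which does not involve $\mathcal B$. Adding $\mathbb T(u)$ replaces $H$ by $H^{1/2}(I-\Pi_u)H^{1/2}$. This matrix has the same eigenvalues as $(I-\Pi_u)H(I-\Pi_u)$. Since $f$ is convex and $f(0)=0$, Jensen's inequality shows that $\operatorname{tr}f(H)$ falls by at least $\operatorname{tr}\Pi_uf(H)$.

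Apply Lemma 6 with $W=f(H)^{1/2}$, and note that $xf(x)\ge f(x)/2$. The fractional decrease lies in $[0,1]$ and has mean at least $\mu=1/(2C_*\|H\|_{M'})$. A draw is therefore accepted with probability at least $\mu/2$. While a phase runs, $\|H\|_{M'}\ge1/2$ and this norm does not increase. So the phase adds $O(\|H\|_{M'})$ tangent spaces, with $H$ evaluated at its start.

Let $n_l$ be the number of eigenvalues of $\Sigma_{\Lambda_0}$ above $2^l\tau$ at the start of phase $l$. Then $\operatorname{tr}f(H)\le n_l/2$ at the start and $\operatorname{tr}f(H)\le n_l/48$ at the end. An eigenvalue above $2^{l+1}\tau$ contributes more than $1/6$ to this trace. Hence $n_{l+1}\le n_l/8$, and so
$$n_l\le8^{-l}d_\tau^{M'}.$$
In particular the procedure stops. Shorting can only decrease the ordered eigenvalues, and $M'\le2$. At the start of phase $l$ we therefore have
$$\sum_j\min\{\lambda_j(\Sigma_{\Lambda_0}),2^l\tau\}^{M'}\le(\tau d_\tau)^{M'}+\sum_{i<l}n_i(2^{i+1}\tau)^{M'}\le9(\tau d_\tau)^{M'}.$$
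Since $h_t(x)\le\min(x,t)/t$, it follows that $\|H\|_{M'}\le9\cdot2^{-l}d_\tau$. All phases together thus add $O(d_\tau)$ tangent spaces. At termination the truncation in the last display has no effect, and
$$\|\Sigma_{\Lambda_0}\|_{M'}\le9\tau d_\tau.\tag{A.7}$$

*Step 2: averaging.* Fix such a $\Lambda_0$. Let $\bar G$ average $r=1+\lceil36C_*d_\tau\rceil$ independent maps from Lemma 7 for $H=\Sigma_{\Lambda_0}$. Put
$$G=\bar G+\Pi_0(I-\bar G).$$
Then $\mathbb EG=I$, and the range of $G$ lies in a sum of $O(1+d_\tau)$ fiber spaces. By the definition of $\Pi_0$ and (A.7),
$$\mathbb E\|G\mathcal B-\mathcal B\|_\Sigma^2=\mathbb E\|\bar G\mathcal B-\mathcal B\|_{\Sigma_{\Lambda_0}}^2\le\frac{36C_*\tau d_\tau}{r}\|\mathcal B\|^2\le\tau\|\mathcal B\|^2.\qquad\square$$

*Proof of Corollary 1.* Fix $(\alpha_0,\boldsymbol\alpha,\mathcal B)$, and apply
$$\phi(t+v)\le\phi(t)+\phi'(t)v+\frac{\kappa v^2}{2\delta}$$
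with $v=y\langle G\mathcal B-\mathcal B,\mathcal X\rangle$. The linear term has mean zero over $G$. The quadratic term has mean at most $\lambda\|\mathcal B\|^2$. Take the infimum over the fixed parameters. □

*Proof of Proposition 1.* The rank and error bounds follow as in Theorem 1, from (A.7) and the inequality
$$\operatorname{tr}(\Sigma_{\Lambda_0}\mathbb E\Gamma\Gamma^\top)\le C_*\|\Sigma_{\Lambda_0}\|_{M'}\|\mathcal B\|^2.$$
Given $\Lambda_0$, the output is unbiased because $\Pi_0$ is linear. The sampler in Lemma 5 has recursion depth at most $M$, and each call makes $O(\log2P)$ decompositions and recursive calls. Step 1 makes $O(d_\tau)$ accepted draws, each taking $O(P)$ trials in expectation. Finally, $d_\tau\le P$. □

### A.4 Sharpness and the threshold

*Proof of Theorem 2.* We prove the upper bound in (a), then (c), the lower bound in (a), and (b). The examples have no vector predictor.

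*Upper bound in (a).* Since $\nu M'>1$,
$$d_\tau^{M'}\le\int_0^\infty\min(1,x^{-\nu}/\tau)^{M'}\,\mathrm dx\lesssim\tau^{-1/\nu}.$$
For $R\ge2C_M$, apply Corollary 1 with $\tau$ a sufficiently large multiple of $R^{-\nu M'}$. For smaller $R$, the zero tensor loses at most $\mathbb E|\langle\mathcal B,\mathcal X\rangle|\le1$.

*Part (c).* Take $p_1=\cdots=p_M=p$. The entries of a tensor of rank at most $R+1$ are $P=p^M$ polynomials of degree $M$ in $q=M(R+1)p$ variables. For $P\ge q$, Warren's theorem [20] bounds the number of their strict sign patterns by $(4eMP/q)^q$. This is at most $e^{P/10}$ when $p^{M-1}$ exceeds a large constant times $R$. Choose such a $p$ with $p^{M-1}\asymp R$.

By Hoeffding's inequality, a uniform sign tensor is within Hamming distance $P/4$ of a fixed pattern with probability at most $e^{-P/8}$. So some sign tensor $\mathcal S$ is farther than $P/4$ from all these patterns. By perturbing the factors to remove zero entries, we conclude that
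$$\#\{i:\mathcal S_i\mathcal A_i\le0\}\ge P/4\qquad\text{whenever }\operatorname{rank}\mathcal A\le R+1.\tag{A.8}$$
For $\mathcal B=\mathcal S/\sqrt P$ this gives $\|\mathcal A-\mathcal B\|^2\ge1/4$. Take $\Sigma=I$ and $\tau=1/5$, for which $d_\tau=p^{M-1}\lesssim R$.

*Lower bound in (a).* Keep this $\mathcal B$. Let $\mathcal X=P^{(1-\nu)/2}e_i$ for a uniformly chosen entry $i$, so that $\Sigma=P^{-\nu}I$ is admissible. Then $\langle\mathcal B,\mathcal X\rangle=t\mathcal S_i$ with $t=P^{-\nu/2}\le1$.

Let $y=\mathcal S_i$ with probability $\eta$. Choose $\eta\in(0,1)$ so that
$$\ell(v)=\eta\phi(v)+(1-\eta)\phi(-v)$$
is minimized at $t$, which is possible because $\phi'<0$. With $c_\delta=\min_{[-1,1]}\phi''>0$, every $v\le0$ satisfies
$$\ell(v)\ge\ell(0)\ge\ell(t)+c_\delta t^2/2.$$
On this design an intercept acts as a constant tensor, which has rank at most one. By (A.8), every classifier of rank at most $R$ has excess risk at least $c_\delta P^{-\nu}/8$. This has order $R^{-\nu M'}$.

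*Part (b).* It suffices to treat $\nu=1/M'$. Split every mode into $J$ blocks of sizes $n_j=2^j$. On the $j$-th diagonal block, choose a unit tensor $\mathcal Y_j$ whose inner product with every unit rank-one tensor is at most $Cn_j^{-(M-1)/2}$. A normalized Gaussian tensor has this property with positive probability, since a standard Gaussian tensor with sides $n$ has spectral norm $O(\sqrt n)$ [18]. Put $\mathcal B=J^{-1/2}\sum_j\mathcal Y_j$.

Let cell $(i,j)$ consist of the entries whose first index lies in block $i$ and whose other indices all lie in block $j$. It has $n_{ij}=n_in_j^{M-1}$ entries. Let $\Omega$ be diagonal, with value
$$v_{ij}=(4Jn_{ij})^{-1/M'}$$
on cell $(i,j)$ and zero outside the cells. Take $y$ uniform and $\mathcal X=(y\mathcal B+\mathcal Z)/2$, where $\mathcal Z\sim N(0,\Omega)$ is independent of $y$.

The cells of size at most $n$ contain at most $2Jn$ entries in total, so $\lambda_k(\Omega)\le(2k)^{-1/M'}$. By interlacing, $\Sigma=(\mathcal B\mathcal B^\top+\Omega)/4$ is admissible. Also $\|\mathcal B\|_\Omega\to0$ as $J\to\infty$. The classifier $\mathcal B$ with zero intercept therefore has error tending to zero and risk tending to $\phi(1/2)$.

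Now let $\operatorname{rank}\mathcal A\le R$, and let $\mathcal A_{ij}$ be its restriction to cell $(i,j)$. The block $\mathcal A_{jj}$ is a linear combination of at most $R^M$ orthonormal rank-one tensors. Hence
$$|\langle\mathcal Y_j,\mathcal A_{jj}\rangle|\lesssim R^{M/2}n_j^{-(M-1)/2}\|\mathcal A_{jj}\|=R^{M/2}(4J)^{1/(2M')}\sqrt{v_{jj}}\,\|\mathcal A_{jj}\|.$$

Unfold the cells along the first mode and form the block matrix $(\sqrt{v_{ij}}\,\mathcal A_{ij})$. Since $v_{ij}$ is a function of $i$ times a function of $j$, this matrix has rank at most $R$. Its Frobenius norm is $\|\mathcal A\|_\Omega$. The Frobenius norms of its diagonal blocks sum to at most its nuclear norm, which is at most $\sqrt R\,\|\mathcal A\|_\Omega$. Therefore
$$|\langle\mathcal B,\mathcal A\rangle|\lesssim R^{(M+1)/2}J^{-1/(2M)}\|\mathcal A\|_\Omega.$$

Given the label, the score is Gaussian with mean $\alpha_0\pm\langle\mathcal B,\mathcal A\rangle/2$ and standard deviation $\|\mathcal A\|_\Omega/2$. The two conditional laws thus have total variation distance at most some $\zeta_J\to0$, uniformly in $\mathcal A$ and $\alpha_0$. The classification error is at least $(1-\zeta_J)/2$. Since $\phi\ge0$ and $\phi(v)+\phi(-v)\ge2\phi(0)$, the risk is at least $(1-\zeta_J)\phi(0)$. Letting $J\to\infty$ proves both assertions. □
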